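\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{algo}[theorem]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\SSS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\PosSLP}{\mathsf{PosSLP}}
\newcommand{\st}[1]{\langle #1\rangle}
\DeclareMathOperator{\conv}{conv}

\begin{document}
\title{Universality and Hardness of Autocratic Strategies\\ in Multi-State Games}
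\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An autocratic strategy fixes the expected discounted utility of a game regardless of what the opponent does. We study the values that arbitrary behavioural strategies can fix in finite multi-state games with deterministic transitions. We prove that a subset of $(0,1)\times\R$ is the set of pairs (discount factor, enforceable value) of some game if and only if it is bounded, relatively closed and semialgebraic, with convex vertical sections. Two actions per player suffice to realize every such set. We then prove that deciding whether an autocratic strategy exists, which takes polynomial time for one state, is NP-complete for every fixed number of states greater than one. When the number of states is unbounded, even approximating the largest enforceable value is NP-hard, with two actions per player and bounded utilities. These lower bounds concern exact enforcement. For a fixed discount factor, a polynomial-time algorithm either rules out a given value or certifies that it can be enforced up to an exponentially small error.
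\end{abstract}

\section{Introduction}

Press and Dyson \cite{PD} found that one player in the repeated Prisoner's Dilemma can impose a linear relation on the expected payoffs of both. McAvoy and Hauert \cite{MH} extended these zero-determinant strategies to general action spaces and named them autocratic. For finite discounted games with one state, the theory is now well understood. Dimou and McAvoy \cite{DM} characterized the relations that strategies of any memory can enforce. They showed that such a relation is enforceable once the discount factor passes a threshold, and that enforceability can be tested by linear programming.

In many interactions, today's actions decide which game is played tomorrow, and this feedback can favour cooperation \cite{Su}. Palasciano \cite{Pal} studied autocratic strategies in such multi-state games, with deterministic transitions. He considered \emph{opponent agnostic} strategies, under which the expected future utility does not depend on the opponent's current action. For these he obtained fixed point equations for the extreme enforceable values, an algorithm based on a geometrically convergent iteration, and exact formulas that are rational in the utilities and the discount factor. One of his examples has enforceable values that jump as the discount factor varies. He left general strategies for future work.

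Later papers have constructed autocratic strategies in stochastic games \cite{MSH} and studied their existence in periodic games \cite{NU}. Without discounting, Ueda \cite{Ueda} reduced the existence of pure autocratic strategies under deterministic transitions to energy games. Independently of this literature, Chen et al.\ \cite{CFK} characterized when a player can achieve an exact expectation in a turn-based stopping game.

We address two questions about general strategies in discounted games with simultaneous moves. Which sets of values can be enforced, as a function of the discount factor? How hard is it to find them? The first is the analogue, for autocratic strategies, of the question that Lehrer, Solan and Solan \cite{LSS} answered for the values of Markov decision processes.

\subsection{Description of the Results}

A game has finitely many states. In state $s$ the autocrat and the opponent simultaneously choose actions $x$ and $y$ from finite sets. This produces a utility $U(x,y;s)$ and moves the game to a state $T(x,y;s)$. Both players see the whole history. A value $v$ is \textbf{enforceable} if some strategy of the autocrat makes the normalized expected discounted utility equal to $v$ against every strategy of the opponent. Write $\EE_{s}(\lambda)$ for the set of such values, where $s$ is the initial state and $\lambda$ is the discount factor.

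Our first main result, Theorem \ref{THM_universal}, lists all the possibilities for the set
\[
\Gamma=\big\{(\lambda,v)\in(0,1)\times\R : v\in\EE_{s_0}(\lambda)\big\}.
\]
It is bounded, closed in $(0,1)\times\R$ and semialgebraic, and its vertical sections are convex. \emph{Every} set with these four properties arises from a game in which each player has at most two actions per state. So there is in general no threshold in $\lambda$: increasing patience can create and destroy autocratic strategies any finite number of times. With rational data, the extreme enforceable values can be arbitrary real algebraic numbers, so no formula in radicals extends those of \cite{Pal}.

Our second main result, Theorem \ref{THM_complexity}, concerns the problem of deciding whether $\EE_{s_0}(\lambda)$ is nonempty.
\begin{center}
\begin{tabular}{l|l}
Class of games & Complexity\\ \hline
one state \cite{DM}, or transitions independent of $x$ & polynomial time\\
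$k$ states, for any fixed $k\ge2$ & $\NP$-complete\\
any number of states, two actions per player & $\NP^{\PosSLP}$-hard, in $\exists\R$
\end{tabular}
\end{center}
The lower bounds hold for every fixed rational $\lambda$. In the last row it is also $\NP$-hard to approximate the largest enforceable value within an additive constant, with utilities from a fixed finite set. Hence, unless $\mathsf P=\NP$, no efficient algorithm approximates the enforceable values of general strategies. Fixing an expectation is in this sense harder than bounding it, since discounted zero-sum stochastic games with a fixed number of states are solvable in polynomial time \cite{HKL}. We do not know whether the problem in the last row is $\exists\R$-complete.

The games we construct have absorbing states and carefully tuned utilities, and the lower bounds concern exact enforcement. Theorem \ref{THM_algorithm} shows that exactness matters. For fixed $\lambda$, in time polynomial in the input size and $\log(1/\varepsilon)$, one can either prove that $v$ is not enforceable or certify that it can be enforced up to an error $\varepsilon$.

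\subsection{Outline of the Proofs}

The enforceable sets form the largest bounded fixed point of a monotone operator. This is the self-generation principle of Abreu, Pearce and Stacchetti \cite{APS}. We claim no novelty for it, and include it in Section \ref{SEC_background} because everything else rests on it.

The new ingredient is a $2\times2$ state that we call a \emph{lever}. One action of the opponent ties the enforced value to the autocrat's mixed action. The other ties that mixed action to the continuation values. The discount factor cancels between the two equations, so a lever can magnify the set of continuation values, which discounting would otherwise shrink. Using levers, we build games that add, multiply and intersect enforceable sets, for all $\lambda$ at once.

These operations are monotone under inclusion, while the functions we want to compute are not monotone. We therefore store a quantity $g(t)$ as the pair $t+g(t)$, $t-g(t)$. The idea of hiding arbitrary behaviour beneath a dominant monotone term goes back to Smale \cite{Smale}. A feedback loop then imposes $t\le t+g(t)$, and its largest solution is the largest $t$ with $g(t)\ge0$. This gives Theorem \ref{THM_circuit}, which compiles an arithmetic circuit into a game of proportional size. Universality and the last row of the table follow. Related hardness results are known for real roots of univariate circuits \cite{PS} and for fixed points of integer bound propagation \cite{BKNV}.

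Two states require another construction. We arrange that the autocrat can enforce a value $z$ only by passing a value at least $z$ to the next round, with equality possible only when $z$ encodes a satisfying assignment. The construction uses a polytope that touches a parabola exactly at the solutions, as in the hardness proofs of Pardalos and Vavasis \cite{PV} and Matsui \cite{Mat}. We obtain the polytope from the tent map expansion of the parabola used by Yarotsky \cite{Yar}.

\section{Game Theoretical Background and Notation}
\label{SEC_background}

\subsection{Multi-State Games}

A \textbf{game} consists of a finite set of states $\SSS$, an initial state $s_0$, nonempty finite action sets $\X_s$ and $\Y_s$, utilities $U(x,y;s)\in\R$ and transitions $T(x,y;s)\in\SSS$. It is \textbf{binary} if $|\X_s|,|\Y_s|\le2$ for all $s$, and \textbf{rational} if all utilities are rational. We write $\st c$ for an \textbf{absorbing state} that has one joint action, with utility $c$, leading back to itself.

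A \textbf{behavioural strategy} assigns to each history a probability distribution on the actions available in the current state. The players randomize independently. Put $U_\lambda=(1-\lambda)U$. If the autocrat uses $\p$, the opponent uses $\q$ and play starts in $s$, the expected total utility is
\[
V_s(\p,\q,\lambda)=\E\sum_{n\ge0}\lambda^nU_\lambda(x_n,y_n;s_n).
\]

\begin{defn}
The strategy $\p$ \textbf{enforces} $v$ in $s$ if $V_s(\p,\q,\lambda)=v$ for all $\q$. Such a strategy is \textbf{autocratic}. The set of values that can be enforced in $s$ is $\EE_s(\lambda)$, or simply $\EE_s$. The \textbf{enforceability graph} of the game is $\{(\lambda,v):0<\lambda<1,\ v\in\EE_{s_0}(\lambda)\}$.
\end{defn}

Clearly $\EE_{\st c}=\{c\}$. Throughout, an interval may be empty or a single point.

A subset of $\R^n$ is \textbf{semialgebraic} if it is defined by a finite Boolean combination of polynomial inequalities. It is \textbf{defined over $\Q$} if the coefficients can be chosen rational. We use three published results.
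\begin{enumerate}
\item[(F1)] \emph{Tarski--Seidenberg} \cite[Chapter 5]{BCR}. Projections and closures of semialgebraic sets are semialgebraic, and remain defined over $\Q$ if the original set is. A first-order sentence with real algebraic parameters holds in $\R$ if and only if it holds in the field of real algebraic numbers.
\item[(F2)] \emph{The finiteness theorem} \cite[Theorem 2.7.2]{BCR}. Over any real closed field, a closed semialgebraic set is a finite union of sets of the form $\{P_1\ge0,\dots,P_r\ge0\}$, with the $P_i$ polynomials over that field.
\item[(F3)] \emph{Renegar} \cite{Ren}. For a fixed number of real variables, the solvability of a system of polynomial equations and inequalities with rational coefficients can be decided in time polynomial in the degree and the length of the system.
\end{enumerate}

\subsection{Self-Generating Families}

Let $W=(W_s)_{s\in\SSS}$ be a family of subsets of $\R$. Define $\F(W)_s$ as the set of all $v$ with the following property. There are a distribution $p$ on $\X_s$ and \textbf{continuation values} $w(x,y)\in W_{T(x,y;s)}$, for $p_x>0$ and $y\in\Y_s$, such that
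\begin{equation}
\label{EQ_step}
v=\sum_{x:\,p_x>0}p_x\big[U_\lambda(x,y;s)+\lambda w(x,y)\big]\qquad\text{for all }y\in\Y_s .
\end{equation}
The operator $\F$ is monotone under inclusion. A family of bounded sets is \textbf{self-generating} if $W\subset\F(W)$.

\begin{lem}[Self-generation]
\label{LEM_APS}
Every self-generating family is contained in $\EE=(\EE_s)_{s\in\SSS}$, and $\F(\EE)=\EE$.
\end{lem}
\begin{proof}
Let $W$ be self-generating and $v_0\in W_s$. In round $n$ the autocrat holds a number $v_n\in W_{s_n}$, plays a distribution satisfying \eqref{EQ_step} for $v_n$, and sets $v_{n+1}=w(x_n,y_n)$. Against any $\q$, the conditional expectation of $U_\lambda(x_n,y_n;s_n)+\lambda v_{n+1}$ given the history is $v_n$. Hence
\begin{equation}
\label{EQ_telescope}
v_0=\E\sum_{n<N}\lambda^nU_\lambda(x_n,y_n;s_n)+\lambda^N\,\E v_N .
\end{equation}
Letting $N\to\infty$ shows that $v_0\in\EE_s$.

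Now let $\p$ enforce $v$ in $s$, with first mixed action $p$. Fix $x$ with $p_x>0$, and fix $y$. Compare two strategies of the opponent that open with $y$ and differ only after the history $(x,y)$. Their expected utilities differ by $\lambda p_x$ times the difference of their continuation utilities. This is zero, so the continuation of $\p$ after $(x,y)$ enforces some value $w(x,y)$. These values satisfy \eqref{EQ_step}, so $\EE\subset\F(\EE)$. By monotonicity $\F(\EE)$ is self-generating, and the first part gives $\F(\EE)\subset\EE$.
\end{proof}

Suppose that $W_s=[m_s,M_s]$ is a nonempty compact interval for $s$ in some $\SSS'\subset\SSS$, and that $W_s$ is empty otherwise. Call $x\in\X_s$ \textbf{safe} if $T(x,y;s)\in\SSS'$ for all $y$. The continuation values for different $y$ are chosen separately. So $v\in\F(W)_s$ if and only if some distribution $p$ on the safe actions satisfies, for all $y\in\Y_s$,
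\begin{equation}
\label{EQ_LP}
\sum_xp_x\big[U_\lambda(x,y;s)+\lambda m_{T(x,y;s)}\big]\le v\le\sum_xp_x\big[U_\lambda(x,y;s)+\lambda M_{T(x,y;s)}\big].
\end{equation}
These constraints are linear in $(p,v)$, so $\F(W)_s$ is a compact interval.

\begin{lem}[Finite description]
\label{LEM_finite}
The enforceability graph is closed in $(0,1)\times\R$, and each $\EE_s$ is a compact interval. A value $u$ lies in $\EE_{s_0}$ if and only if there are a set $\SSS'\ni s_0$ and numbers $m_s\le M_s$, $s\in\SSS'$, such that
\begin{enumerate}
\item[(a)] $m_{s_0}\le u\le M_{s_0}$, and
\item[(b)] for each $s\in\SSS'$, the system \eqref{EQ_LP} is solvable both for $v=m_s$ and for $v=M_s$.
\end{enumerate}
\end{lem}
\begin{proof}
The autocrat's strategies form a countable product of simplices, which is sequentially compact. For fixed $\q$, the function $V_s$ is continuous in $(\p,\lambda)$, since its series converges locally uniformly. So if $\p^j$ enforces $v_j$ at $\lambda_j$ and $(\lambda_j,v_j)\to(\lambda,v)\in(0,1)\times\R$, then any limit point of $(\p^j)$ enforces $v$ at $\lambda$. This proves closedness. Each $\EE_s$ is also bounded by $\max|U|$.

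Put $W_s=\conv\EE_s$. Then $\F(W)_s$ is an interval containing $\F(\EE)_s=\EE_s$. Thus $W$ is self-generating, and $W=\EE$. Finally, (b) says exactly that the family of intervals $[m_s,M_s]$ is self-generating, so the last claim follows from Lemma \ref{LEM_APS}.
\end{proof}

\section{Enforceable Values and the Discount Factor}

\subsection{The Characterization of Enforceability Graphs}

\begin{theorem}[Universality]
\label{THM_universal}
For $\Gamma\subset(0,1)\times\R$ the following are equivalent.
\begin{enumerate}
\item[(i)] $\Gamma$ is the enforceability graph of a game.
\item[(ii)] $\Gamma$ is the enforceability graph of a binary game.
\item[(iii)] $\Gamma$ is bounded, closed in $(0,1)\times\R$ and semialgebraic, and each section $\{v:(\lambda,v)\in\Gamma\}$ is convex.
\end{enumerate}
The equivalence also holds when the games are required to be rational and $\Gamma$ is required to be defined over $\Q$.
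\end{theorem}

We deduce this from an effective statement. A \textbf{circuit} computes a function $f(\lambda,v)$ from the inputs $\lambda$, $v$ and constants in $[0,1]$, using a finite sequence of gates $+$, $-$, $\times$, $\min$ and $\max$. Intermediate results may be reused. Its \textbf{size} is the number of inputs and gates. It is \textbf{constant-free} if $1$ is its only constant.

\begin{theorem}[Circuits as games]
\label{THM_circuit}
There is a finite set $\mathcal U\subset\Q$ with the following property. For every circuit $f$ of size $n$ there is a binary game with $O(n)$ states such that
\[
\EE_{s_0}(\lambda)=\conv\{v\in[0,1]:f(\lambda,v)\ge0\}\qquad\text{for all }\lambda\in(0,1).
\]
Its utilities lie in $\mathcal U$, except at one absorbing state $\st c$ for each constant $c\ne1$ of the circuit. For constant-free circuits the game can be constructed in polynomial time.
\end{theorem}

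The proof is given in Section \ref{SEC_proof}. It uses the exceptional states $\st c$ only through the fact that their enforceable sets are $\{c\}$.

\begin{proof}[Proof of Theorem \ref{THM_universal}]
That (ii) implies (i) is trivial. Lemma \ref{LEM_finite} and (F1) show that (i) implies (iii), and that a rational game has a graph defined over $\Q$.

Assume (iii). An affine change of the utilities changes the enforceable values in the same way, so we may assume $\Gamma\subset(0,1)\times[0,1]$. By (F2), the closure of $\Gamma$ in $\R^2$ is $\{f\ge0\}$, where $f=\max_i\min_jP_{ij}$ for some polynomials $P_{ij}(\lambda,v)$. This closure agrees with $\Gamma$ for $0<\lambda<1$. Each coefficient is an integer plus a number in $[0,1]$, so $f$ is computed by a circuit. The sections of $\Gamma$ are convex, and Theorem \ref{THM_circuit} gives (ii).

If $\Gamma$ is defined over $\Q$, apply (F2) over the real algebraic numbers and transfer the result to $\R$ by (F1). Each constant $c$ of the circuit is then algebraic. Choose an integer polynomial $P$ and rationals $a<b$ such that $c$ is the only root of $P$ in $[a,b]$. Let $D>0$ be a common denominator of $a$ and $b$. The function
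\[
\min\{-P(v)^2,\ Dv-Da,\ Db-Dv\}
\]
has a constant-free circuit and is nonnegative only at $c$. Theorem \ref{THM_circuit} gives a rational binary game whose enforceable set is $\{c\}$ for every $\lambda$. Use this game in place of $\st c$.
\end{proof}

\begin{cor}
\begin{enumerate}
\item[(a)] A set $D\subset(0,1)$ is the set of discount factors at which some game has an autocratic strategy if and only if it is a finite union of intervals that are closed in $(0,1)$.
\item[(b)] At any rational $\lambda$, the nonempty enforceable sets of rational games are exactly the compact intervals with algebraic endpoints.
\item[(c)] In every game, either $\EE_{s_0}(\lambda)$ is empty for all $\lambda$ near $1$, or it is nonempty for all $\lambda$ near $1$ and both endpoints converge as $\lambda\to1^-$.
\end{enumerate}
\end{cor}
\begin{proof}
For (a), the projection of $\Gamma$ to $(0,1)$ is semialgebraic and relatively closed. Conversely, take $\Gamma=D\times\{0\}$. For (b), an interval defined over $\Q$ has algebraic endpoints. Conversely, take $\Gamma=(0,1)\times[\alpha,\beta]$. Part (c) follows from (a), because a bounded semialgebraic function of one variable has one-sided limits.
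\end{proof}

\subsection{Arithmetic with Enforceable Sets}

A \textbf{gadget} is a fragment of a binary game, with rational utilities that do not depend on $\lambda$. Its edges may lead to \textbf{slots}, which stand for states defined elsewhere. It has no cycles other than the loops at absorbing states, and one of its states is designated as the output.

Given a bounded set for each slot, assign $\{c\}$ to each $\st c$ and apply $\F$ to the other states, children before parents. The gadget \textbf{computes} an operation on sets if, for every $\lambda\in(0,1)$, this procedure assigns the result of that operation to the output. Gadgets are composed by placing the output of one in a slot of another. Since $\EE=\F(\EE)$, a gadget inside a larger game performs its operation on the enforceable sets of the states in its slots.

For example, a state with one joint action, utility $0$ and child $\st1$ computes $\{\lambda\}$. With utility $1$ and child $\st0$ it computes $\{1-\lambda\}$.

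\begin{defn}
The \textbf{lever} with utilities $\alpha_0,\alpha_1$ and children $t_0,t_1$ is the state with $\X_s=\Y_s=\{0,1\}$ and
\[
U(x,y;s)=\alpha_x,\qquad T(x,0;s)=\st{\alpha_x},\qquad T(x,1;s)=t_x .
\]
\end{defn}

\begin{lem}[Levers]
\label{LEM_lever}
Suppose the sets $W_{t_0}-\alpha_0$ and $\alpha_1-W_{t_1}$ both lie in $(0,\infty)$, or both lie in $(-\infty,0)$. Then the lever is assigned the set
\[
\Big\{\alpha_0+(\alpha_1-\alpha_0)\frac{a}{a+d}\;:\;a\in W_{t_0}-\alpha_0,\ d\in\alpha_1-W_{t_1}\Big\}.
\]
\end{lem}
\begin{proof}
Let $\theta$ be the probability of $x=1$. For $y=0$, equation \eqref{EQ_step} reads $v=(1-\theta)\alpha_0+\theta\alpha_1$. Subtracting it from the equation for $y=1$ and dividing by $\lambda$ gives
\[
(1-\theta)\big(w(0,1)-\alpha_0\big)=\theta\big(\alpha_1-w(1,1)\big),
\]
where a term of weight zero is omitted. The hypothesis excludes $\theta=0$ and $\theta=1$. So both continuation values are needed, and $\theta=a/(a+d)$. Conversely, this ratio lies in $(0,1)$ for all admissible $a$ and $d$.
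\end{proof}

\begin{lem}[M\"obius maps]
\label{LEM_mobius}
Let $I$ be a nonempty compact interval. Let $\psi$ be a M\"obius map with rational coefficients whose pole $\rho\in\R\cup\{\infty\}$ is not in $I$. Then a gadget computes $\psi(A)$ for all $A\subset I$.
\end{lem}
\begin{proof}
First let $\phi$ be a rational M\"obius map with a finite pole $\pi$ and a rational fixed point $\alpha$ lying strictly between $\pi$ and $I$. Take the lever with $\alpha_0=\alpha$ and $\alpha_1=\phi(\infty)$, with the slot as $t_0$ and with $t_1=\st{\alpha_1-\alpha+\pi}$. In Lemma \ref{LEM_lever} we have $a=z-\alpha$ for $z\in A$, and $d=\alpha-\pi$. These have the same sign, so the lever applies the map
\[
z\mapsto\alpha+(\alpha_1-\alpha)\frac{z-\alpha}{z-\pi}.
\]
This map agrees with $\phi$ at $\alpha$, $\pi$ and $\infty$, so it equals $\phi$.

We now write $\psi$ as a composition of two such maps. Suppose $\rho\in(\max I,\infty]$. The case $\rho<\min I$ is its mirror image. Choose rationals with
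\[
\pi<\alpha<\min I\le\max I<\beta<\rho,\qquad\psi(\beta)\neq\alpha .
\]
Let $\phi$ be the M\"obius map with $\phi(\pi)=\infty$, $\phi(\alpha)=\alpha$ and $\phi(\beta)=\psi(\beta)$. The first paragraph applies to $\phi$ on $I$. Moreover $\phi$ is finite and strictly monotone on $(\pi,\infty]$, so $\phi(\beta)$ lies strictly between $\phi(I)$ and $\phi(\rho)$. The map $\psi\circ\phi^{-1}$ fixes $\phi(\beta)$ and has the finite pole $\phi(\rho)$. So the first paragraph also applies to $\psi\circ\phi^{-1}$ on $\phi(I)$.
\end{proof}

In particular, every nonconstant rational affine map is available on any bounded range. Below, $A+B$ and $AB$ denote the sets of all sums and products.

\begin{lem}[Interval arithmetic]
\label{LEM_ops}
Let $I\subset(0,\infty)$ be a nonempty compact interval. There are gadgets that compute
\[
A\cap B,\qquad\conv(A\cup B),\qquad A+B,\qquad AB
\]
for all intervals $A,B\subset I$. The first gadget is correct for $A\subset I$ and every bounded set $B$. The first three operations are also available when $I$ is an arbitrary compact interval.
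\end{lem}
\begin{proof}
We first show how to remove a factor of $\lambda$. Suppose a state has been assigned $\lambda A$, where $A$ lies in a known compact interval $J\subset(0,\infty)$. Use it as the child $t_0$ of a lever with $(\alpha_0,\alpha_1)=(0,1)$, and let $t_1$ compute $\{1-\lambda\}$. In Lemma \ref{LEM_lever} we have $a=\lambda z$ for $z\in A$, and $d=\lambda$. The lever therefore computes $\{z/(1+z):z\in A\}$. This set lies in a compact subinterval of $(0,1)$ that depends only on $J$. Applying $u\mapsto u/(1-u)$ by Lemma \ref{LEM_mobius} recovers $A$.

\emph{Intersection and hull.} Take a state with zero utilities in which only the opponent has a choice, between the two slots. It computes $\lambda(A\cap B)$. If instead only the autocrat has the choice, the state computes $\lambda\conv(A\cup B)$. In both cases remove the factor $\lambda$. For the intersection this needs only $A\subset I$.

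\emph{Sum.} Take a $2\times2$ state with zero utilities. Let $(0,0)$ and $(1,1)$ lead to states that compute $1/A$ and $1/B$, and let the other joint actions lead to $\st0$. With $\theta$ the probability of $x=1$, equation \eqref{EQ_step} becomes
\[
v=\lambda(1-\theta)/a=\lambda\theta/b,\qquad a\in A,\ b\in B.
\]
Neither $\theta=0$ nor $\theta=1$ is possible, and the solutions are $v=\lambda/(a+b)$. Remove the factor $\lambda$ and take reciprocals.

\emph{Product.} Take a lever with $(\alpha_0,\alpha_1)=(0,1)$ whose children are assigned $A$ and $1-1/B$. It computes $\{ab/(1+ab):a\in A,\ b\in B\}$. Apply $u\mapsto u/(1-u)$.

For an arbitrary compact $I$, translate the arguments into $(0,\infty)$ and translate the result back.
\end{proof}

\subsection{Proof of Theorem \ref{THM_circuit}}
\label{SEC_proof}

\paragraph{Step 1: rescaling the circuit.}
Call a circuit \textbf{tame} if its inputs are $v/2$, $\lambda/2$ and constants $c/2$ with $c\in[0,1]$, and its gates are
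\[
-g,\qquad\frac{g+h}{2},\qquad\frac{g^2}{8},\qquad\min\{g,h\}.
\]
For $\lambda,v\in[0,1]$, all values of a tame circuit lie in $[-\frac12,\frac12]$. A bounded number of tame gates compute each of $0$, $g/2$, $\max\{g,h\}$ and
\[
g\circ h:=\frac{gh}{16}=\frac12\left[\frac18\Big(\frac{g+h}2\Big)^2-\frac18\Big(\frac{g-h}2\Big)^2\right].
\]

For each input or gate $g$ of the given circuit we construct two tame gates, one computing a positive constant $\kappa_g$ and one computing $\tilde g=\kappa_g\,g$. For inputs take $\kappa_g=\frac12$. For a product $gh$ take $\tilde g\circ\tilde h$, with constant $\kappa=\kappa_g\circ\kappa_h$. For the other gates, first form $\kappa_h\circ\tilde g=\kappa g$ and $\kappa_g\circ\tilde h=\kappa h$. Their minimum and maximum have constant $\kappa$. Half their sum and half their difference have constant $\kappa/2$. We obtain a tame circuit of size $O(n)$ whose output $\tilde f$ is a positive multiple of $f$.

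\paragraph{Step 2: two states for each gate.}
We build a gadget with a distinguished slot $r$. Let this slot hold a nonempty compact interval $Z\subset[1,2]$, and put $t=\max Z$. Evaluate the tame circuit at $(\lambda,v)=(\lambda,t-1)$. For each input or gate $g$ we construct states that are assigned
\begin{equation}
\label{EQ_rails}
G^+=[\tfrac12,\ t+g],\qquad G^-=[\tfrac12,\ t-g].
\end{equation}
It suffices to compute nonempty compact intervals with these two maxima. Indeed, $t\pm g\in[\frac12,\frac52]$, so the operation
\[
A\mapsto[\tfrac12,\tfrac52]\cap\conv\big(A\cup\{\tfrac12\}\big)
\]
then gives \eqref{EQ_rails}. Constant intervals such as $[\frac12,\frac52]$ are available as hulls of two absorbing states.

For the input $v/2$, use $(3Z-1)/2$ and $(Z+1)/2$. For the input $\lambda/2$, use $Z\pm\frac12\{\lambda\}$. For a constant $c/2$, use $Z\pm\frac12\{c\}$, where $\{c\}$ is supplied by $\st c$.

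Now let $g$ and $h$ have the intervals $G^\pm$ and $H^\pm$. For $-g$, exchange $G^+$ and $G^-$. For $(g+h)/2$, use $(G^++H^+)/2$ and $(G^-+H^-)/2$. For $\min\{g,h\}$, use $G^+\cap H^+$ and $\conv(G^-\cup H^-)$. For $g^2/8$, use the identities
\begin{align*}
t+\frac{g^2}8&=2+\frac1{16}\Big[(t+g)^2+(t-g)^2-2(4-t)^2\Big],\\
t-\frac{g^2}8&=2+\frac1{16}\Big[2t^2-\big(4-(t+g)\big)^2-\big(4-(t-g)\big)^2\Big].
\end{align*}
Each term in the brackets is an increasing function, on $[\frac12,\frac52]$, of one of $t$, $t+g$ and $t-g$. For a compact interval $A\subset(0,\infty)$, the product $AA$ equals $\{a^2:a\in A\}$. So substituting $Z$, $G^+$ and $G^-$ for these three numbers gives intervals whose maxima are the left-hand sides.

Every gate begins with subsets of $[\frac12,\frac52]$ and performs a bounded number of operations. All intermediate sets thus lie in ranges that do not depend on the gate, the circuit or $\lambda$. Only finitely many different gadgets from Lemmas \ref{LEM_mobius} and \ref{LEM_ops} are needed.

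\paragraph{Step 3: closing the loop.}
Intersect $[1,2]$ with the interval $G^+$ of the output gate, using the first gadget of Lemma \ref{LEM_ops} with $A=[1,2]$. The resulting gadget computes
\begin{equation}
\label{EQ_Psi}
\Psi(Z)=[1,2]\cap\big[\tfrac12,\ t+\tilde f(\lambda,t-1)\big],\qquad t=\max Z .
\end{equation}
Identify its output with the slot $r$. This produces a game in which every cycle, apart from the loops at absorbing states, passes through $r$.

The final intersection is correct whatever its second argument is, so $\EE_r\subset[1,2]$. Suppose $\EE_r$ is nonempty. It is a compact interval by Lemma \ref{LEM_finite}, so Step 2 applies and $\EE_r=\Psi(\EE_r)$. By \eqref{EQ_Psi}, $\EE_r=[1,t]$ for some $t$ with $f(\lambda,t-1)\ge0$.

Conversely, suppose $t\in[1,2]$ and $f(\lambda,t-1)\ge0$. Put $Z=[1,t]$, so that $Z\subset\Psi(Z)$. Let $W[Z]$ be the family that assigns $Z$ to $r$ and the sets computed from $Z$ to all other states. Then $\F(W[Z])$ equals $\Psi(Z)$ at $r$ and equals $W[Z]$ elsewhere. So $W[Z]$ is self-generating, and $Z\subset\EE_r$.

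Let $K=\{v\in[0,1]:f(\lambda,v)\ge0\}$, which is compact. We have shown that $\EE_r=[1,1+\max K]$ if $K$ is nonempty, and that $\EE_r$ is empty otherwise. The same construction for $f(\lambda,1-v)$ gives a state $r'$ with $\EE_{r'}=[1,2-\min K]$ if $K$ is nonempty. Let $s_0$ be the output of a gadget that computes
\[
(\EE_r-1)\cap(2-\EE_{r'})=\conv K .
\]
The game consists of $O(n)$ copies of finitely many fixed gadgets, together with the states $\st c$. This gives the set $\mathcal U$, the bound on the number of states and the running time. \qed

\subsection{Examples}

\begin{exmp}
General strategies can succeed where opponent agnostic ones fail. Let $\lambda=\frac12$, and take the states $s$ and $\st0$. In $s$ both players have actions $\{0,1\}$. Let $U(1,0;s)=2$ and $U(0,1;s)=1$, with the other utilities zero. The joint action $(0,1)$ stays in $s$, and all others lead to $\st0$.

Equation \eqref{EQ_step} reads $v=\theta=(1-\theta)(1+w)/2$, that is, $v=(1+w)/(3+w)$. This map is a contraction on $[0,2]$, so $\EE_s=\{\sqrt2-1\}$. No opponent agnostic strategy exists. For either action $x$, the expected future utility is at least $\frac12$ after one reply of the opponent and is zero after the other.
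\end{exmp}

\begin{exmp}
Take $f=2v^5-10v+5$, which decreases on $[0,1]$. Theorem \ref{THM_circuit} gives a rational binary game with $\EE_{s_0}(\lambda)=[0,\alpha]$ for all $\lambda$, where $\alpha$ is the root of $f$ in $(0,1)$. The polynomial is irreducible and has exactly three real roots, so its Galois group is $S_5$. Hence $\alpha$ cannot be expressed in radicals.
\end{exmp}

\begin{exmp}
Let $\tau(u)=\min\{2u,2-2u\}$ be the \textbf{tent map}, and let $\tau^n$ be its $n$th iterate. The circuit $f=2\tau^n(\lambda)-1$ gives a binary game with $O(n)$ states. It has an autocratic strategy on $2^{n-1}$ disjoint intervals of discount factors, and none between them or near $1$.
\end{exmp}

\section{The Complexity of Autocracy}

The problem \textsc{Autocracy} takes a rational game, given by its tables, and a rational $\lambda\in(0,1)$. It asks whether $\EE_{s_0}(\lambda)$ is nonempty.

Recall that $\exists\R$ is the class of problems that reduce in polynomial time to the truth of an existential sentence over the reals. The problem $\PosSLP$ asks whether an integer, computed from $1$ by a given sequence of additions, subtractions and multiplications, is positive \cite{ABKM}. The class $\NP^{\PosSLP}$ is nondeterministic polynomial time with an oracle for this problem.

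\begin{theorem}[Complexity]
\label{THM_complexity}
\begin{enumerate}
\item[(a)] If $T(x,y;s)$ does not depend on $x$, then \textsc{Autocracy} is solvable in polynomial time.
\item[(b)] For every fixed $k\ge2$, \textsc{Autocracy} for games with $k$ states is $\NP$-complete. It is $\NP$-hard for every fixed rational $\lambda$.
\item[(c)] \textsc{Autocracy} belongs to $\exists\R$. For every fixed rational $\lambda$ it is $\NP^{\PosSLP}$-hard, even for binary games with utilities in the finite set $\mathcal U$.
\item[(d)] For the games in (c) and every fixed rational $\lambda$, it is $\NP$-hard to distinguish the case $\EE_{s_0}=\{0\}$ from the case $\EE_{s_0}\supset[0,\frac12]$.
\end{enumerate}
\end{theorem}

\subsection{Upper Bounds}

\begin{proof}[Proof of (a)]
Let $\SSS'$ be the set of states reachable from $s_0$. Since $\EE=\F(\EE)$ and transitions do not depend on $x$, a state with an enforceable value has only such states as children. So we may use this $\SSS'$ in Lemma \ref{LEM_finite}, and every action is safe. In \eqref{EQ_LP} the sum $\sum_xp_x\,m_{T(x,y;s)}$ is a single variable $m_{s'}$, and likewise for $M$. The conditions of the lemma therefore form one linear program of polynomial size.
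\end{proof}

\begin{proof}[Proof of the upper bounds in (b) and (c)]
The conditions of Lemma \ref{LEM_finite} form an existential sentence of polynomial length, with a $0$--$1$ variable for each state recording membership of $\SSS'$. So the problem is in $\exists\R$.

Now fix the number $k$ of states. For given $\SSS'$, $m$ and $M$, the distributions $p$ solving \eqref{EQ_LP} with $v=m_s$ form a polytope, and so do those with $v=M_s$. If such a polytope is nonempty it has a vertex. The vertex is the unique solution of a square system obtained by making some of the constraints tight. A certificate consists of $\SSS'\ni s_0$ and a choice of tight constraints for each of the $2|\SSS'|$ polytopes.

To verify the certificate, treat the at most $2k$ numbers $m_s,M_s$ as unknowns. The entries of each square system are affine in these unknowns. By Cramer's rule, its solution is a vector of ratios of determinants. Each determinant is a polynomial of degree at most $|\X_s|$ in a fixed number of variables, and can be expanded in polynomial time by interpolation. Require that $m_s\le M_s$, that each denominator is nonzero, and that each solution satisfies all the constraints of its polytope. After multiplying by squares of denominators, this is a polynomial system in at most $2k$ variables, of polynomial degree and length. By (F3) its solvability can be decided in polynomial time. By Lemma \ref{LEM_finite}, some certificate passes if and only if $\EE_{s_0}$ is nonempty.
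\end{proof}

\subsection{Two States}

Both lower bounds store $n$ bits in one real number. Call $u\in[0,1]$ a \textbf{code} if
\[
\tau^{3j+1}(u)\le\tfrac14\qquad\text{for }0\le j<n .
\]
Equivalently, each $\tau^{3j}(u)$ lies in $[0,\frac18]$ or in $[\frac78,1]$. The $j$th bit of the code is $0$ in the first case and $1$ in the second. The map $\tau^3$ sends each of these two intervals onto $[0,1]$. Choosing preimages backwards from $0$, we see that every string of $n$ bits has a code with $\tau^{3n}(u)=0$.

Consider a 3-CNF formula in the variables $\xi_0,\dots,\xi_{n-1}$, and put $N=3n$. For $g=(g_0,\dots,g_N)$, give the literal $\xi_j$ the weight $g_{3j}$ and its negation the weight $1-g_{3j}$. Let $P$ be the polytope of all $g\in[0,1]^{N+1}$ such that
\begin{itemize}
\item $g_i\le2g_{i-1}$ and $g_i\le2-2g_{i-1}$ for $1\le i\le N$;
\item $g_{3j+1}\le\frac14$ for $0\le j<n$;
\item in each clause, the weights of the literals sum to at least $\frac12$.
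\end{itemize}
Define the affine functions
\[
z(g)=1+g_0,\qquad h(g)=1+3g_0-\sum_{i=1}^N4^{-i}g_i .
\]

\begin{lem}
\label{LEM_parabola}
We have $h\ge z^2$ on $P$. Equality holds at some point of $P$ if and only if the formula is satisfiable.
\end{lem}
\begin{proof}
The function $2u-u^2$ is strictly increasing on $[0,1]$, and $g_i\le\tau(g_{i-1})$. Therefore
\[
4g_{i-1}(1-g_{i-1})=2\tau(g_{i-1})-\tau(g_{i-1})^2\ge g_i+g_i(1-g_i),
\]
with equality if and only if $g_i=\tau(g_{i-1})$. Multiply by $4^{-i}$ and sum over $i$. This gives
\[
h-z^2=g_0(1-g_0)-\sum_{i=1}^N4^{-i}g_i\ge4^{-N}g_N(1-g_N)\ge0 .
\]
So $h=z^2$ if and only if $g_i=\tau^i(g_0)$ for all $i$ and $g_N\in\{0,1\}$.

For such a point of $P$, the number $g_0$ is a code. Under the assignment it encodes, true literals have weight at least $\frac78$ and false literals have weight at most $\frac18$. The inequality for a clause thus holds exactly when the clause is satisfied. Conversely, a satisfying assignment has a code with $\tau^N(g_0)=0$, and its orbit is a point of $P$ with $h=z^2$.
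\end{proof}

\begin{proof}[Proof of the lower bound in (b)]
Fix a rational $\lambda$. Introduce a slack variable for each inequality defining $P$, and one more variable $\zeta_o$ with the equation $\zeta_o=z(g)$. This identifies $P$ with the set of nonnegative solutions $\zeta\in\R^d$ of a rational linear system $e_1(\zeta)=\dots=e_\ell(\zeta)=0$, where the $e_i$ are affine. Every coordinate of a nonnegative solution is at most $3$.

The game has the states $s$ and $\st0$, and starts in $s$. In $s$ the autocrat has one action for each coordinate of $\zeta$, and one dummy action. To a mixed action $p$ associate the vector $\zeta$ with $\zeta_x=3d\,p_x$. Every nonnegative solution arises from some $p$, because the dummy action takes the remaining probability. The functions $z$, $h$ and $e_i$ are now rational affine functions of $p$.

Every such function is the expectation under $p$ of a rational function of the autocrat's action. So we may define each action of the opponent by the expected value of $U_\lambda$ that it produces:
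\begin{center}
\begin{tabular}{l|l|l}
Action & Expected $U_\lambda$ & Next state\\ \hline
$y_0$ & $z$ & $\st0$\\
$y_i$, $1\le i\le\ell$ & $z+e_i$ & $\st0$\\
$y_*$ & $z-\lambda h/(3d)$ & $s$ if $x=o$, otherwise $\st0$
\end{tabular}
\end{center}
The equations \eqref{EQ_step} for $y_0,\dots,y_\ell$ hold if and only if $p$ corresponds to some $g\in P$ and $v=z(g)$. In that case $p_o=z/(3d)>0$, and the equation for $y_*$ reads
\[
z=z-\frac{\lambda h}{3d}+\frac{\lambda z}{3d}\,w,\qquad\text{that is,}\qquad w=\frac hz .
\]
Hence, for every family with $W_{\st0}=\{0\}$,
\[
\F(W)_s=\big\{z(g):g\in P,\ h(g)/z(g)\in W_s\big\}.
\]

If the formula is satisfiable, take $g\in P$ with $h=z^2$. Then $W_s=\{z(g)\}$ gives a self-generating family, so $\EE_s$ is nonempty. Conversely, suppose $\EE_s$ is nonempty, and let $M$ be its maximum. Then $M=z(g)$ for some $g\in P$ with $h(g)/z(g)\le M$. So $h(g)\le z(g)^2$, and the formula is satisfiable by Lemma \ref{LEM_parabola}. The construction takes polynomial time. For $k>2$, add unreachable states.
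\end{proof}

\subsection{Two Actions}

\begin{proof}[Proof of the lower bounds in (c) and (d)]
Fix a language in $\NP^{\PosSLP}$. From an instance we can construct, in polynomial time, a Boolean circuit with $\PosSLP$ oracle gates that accepts some string of $n$ bits if and only if the instance is in the language.

We simulate it on inputs in $\{0,1\}^n$ by a constant-free circuit $a$ of polynomial size. The Boolean gates become $\min$, $\max$ and $u\mapsto1-u$. An oracle gate receives the description of a sequence of at most $L$ arithmetic instructions. For each instruction there are $O(L^2)$ possible choices of operation and operands. Compute the $0$--$1$ indicator of each choice from the description, multiply it by the corresponding result, and add these products. This evaluates the instructions in turn. The final value $u$ is an integer, so the oracle's answer is $\min\{1,\max\{0,u\}\}$.

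Put $\beta_j(v)=\min\{1,\max\{0,4\tau^{3j}(v)-1\}\}$. When $v$ is a code, this is its $j$th bit. The function
\[
f(v)=\min\Big\{a\big(\beta_0(v),\dots,\beta_{n-1}(v)\big)-1,\ \min_{0\le j<n}\big(1-4\tau^{3j+1}(v)\big)\Big\}
\]
has a constant-free circuit of polynomial size. On $[0,1]$ it is nonnegative exactly at the codes of accepted strings. Theorem \ref{THM_circuit} now proves the lower bound in (c).

For (d), apply Theorem \ref{THM_circuit} to $\max\big\{-v,\ \min\{2v-1,\ f(2v-1)\}\big\}$. This function is nonnegative at $v=0$. It is nonnegative at some other point of $[0,1]$ if and only if a string is accepted, and every such point is at least $\frac12$.
\end{proof}

\section{The Algorithm}

The iteration of \cite{Pal} has a natural version for general strategies, in which each step solves linear programs. By Theorem \ref{THM_complexity} we cannot expect it to approach the enforceable values quickly. It does quickly produce values that are almost enforceable. Say that $v$ is \textbf{$\varepsilon$-enforceable} in $s$ if some $\p$ satisfies $|V_s(\p,\q,\lambda)-v|\le\varepsilon$ for all $\q$.

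\begin{algo}
\label{ALGO}
The input is a rational game and rational numbers $\lambda,\varepsilon\in(0,1)$.
\begin{enumerate}
\item Let $C$ be the least positive integer with $C\ge\max|U|$. Choose the least integers $b,N\ge0$ such that $\delta=2^{-b}$ satisfies $\delta\le(1-\lambda)\varepsilon/2$, and $2C\lambda^N\le\varepsilon/2$. Set $W^0_s=[-C,C]$ for all $s$.
\item For $j=0,\dots,N-1$, compute each $\F(W^j)_s$ by minimizing and maximizing $v$ in \eqref{EQ_LP}. Round its endpoints outwards to multiples of $\delta$, and call the result $W^{j+1}_s$. Empty intervals stay empty.
\item Return $W^N$.
\end{enumerate}
\end{algo}

\begin{theorem}
\label{THM_algorithm}
Algorithm \ref{ALGO} runs in time polynomial in the length of its input and in $1/(1-\lambda)$. For every $s$, the interval $W^N_s$ contains $\EE_s$, and each of its points is $\varepsilon$-enforceable in $s$.
\end{theorem}
\begin{proof}
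We have $N=O\big(\log(4C/\varepsilon)/(1-\lambda)\big)$. All endpoints are multiples of $\delta$ in $[-C,C]$, so every linear program has polynomial size. The inclusion $\EE\subset W^j$ follows by induction from $\EE=\F(\EE)$ and monotonicity.

Let $v_0\in W^N_s$. In round $n<N$ the autocrat holds $v_n\in W^{N-n}_{s_n}$ and moves it by at most $\delta$ to a point of $\F(W^{N-n-1})_{s_n}$. The autocrat then plays according to \eqref{EQ_step} for that point, and sets $v_{n+1}=w(x_n,y_n)$. From round $N$ on, play is arbitrary. The identity \eqref{EQ_telescope} now holds up to an error $\delta/(1-\lambda)$. Its last term differs from the expected utility of the remaining rounds by at most $2C\lambda^N$. The total error is at most $\varepsilon$.
\end{proof}

Our last example shows unconditionally how slowly the intervals $W^j$ can approach $\EE$, however small $\delta$ is.

\begin{exmp}
Let $f=-2^{-2^n}$, computed from the constant $\frac12$ by $n$ squarings and a change of sign. Consider the game with $O(n)$ states built in Step 3 of Section \ref{SEC_proof}, with initial state $r$. Since $f<0$, the set $\EE_r$ is empty.

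Put $\eta=-\tilde f$, so that $0<\eta\le2^{-2^n}$, and let $Z_j=[1,2-j\eta]$. While $Z_j$ is nonempty, \eqref{EQ_Psi} gives $\Psi(Z_j)=Z_{j+1}$. Monotonicity then gives $\F(W[Z_j])\supset W[Z_{j+1}]$. Also $W^0\supset W[Z_0]$, since the game contains $\st2$ and so $C\ge2$. By induction, $W^j_r\supset Z_j$. Thus the value $1$ survives at least $2^{2^n}$ iterations, although the game has no autocratic strategy.
\end{exmp}

\begin{thebibliography}{99}

\bibitem{APS} D.~Abreu, D.~Pearce and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica} 58 (1990).

\bibitem{ABKM} E.~Allender, P.~B\"urgisser, J.~Kjeldgaard-Pedersen and P.~B.~Miltersen. On the complexity of numerical analysis. \emph{SIAM J. Comput.} 38 (2009).

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{BKNV} L.~Bordeaux, G.~Katsirelos, N.~Narodytska and M.~Y.~Vardi. The complexity of integer bound propagation. \emph{J. Artificial Intelligence Res.} 40 (2011).

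\bibitem{CFK} T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, A.~Trivedi and M.~Ummels. Playing stochastic games precisely. In \emph{Proc. CONCUR}, 2012.

\bibitem{DM} N.~Dimou and A.~McAvoy. Expectation-enforcing strategies for repeated games. arXiv:2511.19828, 2025.

\bibitem{HKL} K.~A.~Hansen, M.~Kouck\'y, N.~Lauritzen, P.~B.~Miltersen and E.~P.~Tsigaridas. Exact algorithms for solving stochastic games. In \emph{Proc. STOC}, 2011.

\bibitem{LSS} E.~Lehrer, E.~Solan and O.~N.~Solan. The value functions of Markov decision processes. \emph{Oper. Res. Lett.} 44 (2016).

\bibitem{Mat} T.~Matsui. NP-hardness of linear multiplicative programming and related problems. \emph{J. Global Optim.} 9 (1996).

\bibitem{MH} A.~McAvoy and C.~Hauert. Autocratic strategies for iterated games with arbitrary action spaces. \emph{Proc. Natl. Acad. Sci. USA} 113 (2016).

\bibitem{MSH} A.~McAvoy et al. Unilateral incentive alignment in two-agent stochastic games. \emph{Proc. Natl. Acad. Sci. USA} 122 (2025).

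\bibitem{NU} K.~Nakamura and M.~Ueda. On the existence of fair zero-determinant strategies in the periodic prisoner's dilemma game. arXiv:2603.19641, 2026.

\bibitem{Pal} M.~Palasciano. Autocratic strategies of multi-state games. arXiv:2012.14566, 2020.

\bibitem{PV} P.~M.~Pardalos and S.~A.~Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. \emph{J. Global Optim.} 1 (1991).

\bibitem{PS} D.~Perrucci and J.~Sabia. Real roots of univariate polynomials and straight line programs. \emph{J. Discrete Algorithms} 5 (2007).

\bibitem{PD} W.~H.~Press and F.~J.~Dyson. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. \emph{Proc. Natl. Acad. Sci. USA} 109 (2012).

\bibitem{Ren} J.~Renegar. On the computational complexity and geometry of the first-order theory of the reals, Part I. \emph{J. Symbolic Comput.} 13 (1992).

\bibitem{Smale} S.~Smale. On the differential equations of species in competition. \emph{J. Math. Biol.} 3 (1976).

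\bibitem{Su} Q.~Su, A.~McAvoy, L.~Wang and M.~A.~Nowak. Evolutionary dynamics with game transitions. \emph{Proc. Natl. Acad. Sci. USA} 116 (2019).

\bibitem{Ueda} M.~Ueda. Feedback autocratic strategies in stochastic games. arXiv:2610.36683, 2026.

\bibitem{Yar} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks} 94 (2017).

\end{thebibliography}

\end{document}
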